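# Solving the Ranking SVM to High Accuracy in Nearly Linear Time for Tall Dense Samples

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The soft margin Ranking SVM has a hinge loss for each of the $pn$ pairs of $p$ positive and $n$ negative instances. We show that for $m=p+n$ bounded instances in dimension $N$, the 1-norm Ranking SVM can be solved to additive error $\varepsilon$ by a randomized algorithm using $\tilde O(mN+N^{2\omega-1})$ real arithmetic operations. Here $\omega$ is the exponent of matrix multiplication, and $1/\varepsilon$ enters only through logarithmic factors. The bound is nearly linear in the size $mN$ of a dense sample when $m\ge N^{2\omega-2}$, or when $m\ge N^4$ without fast matrix multiplication. It also holds for the 2-norm Ranking SVM with any number of queries and relevance levels, and for Wilcoxon rank regression over a box. The algorithm applies product-form dual variables to a sequence of residual problems, and each round halves the error.

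***key words:*** *bipartite ranking, AUC, Ranking SVMs, interior point methods*

## 1. Introduction

In bipartite ranking we look for a function that scores positive instances above negative ones, and we measure its quality by the AUC. The Ranking SVM [15] treats each positive–negative pair as one example of a classification problem. This gives a convex problem with a margin guarantee, but it turns $m=p+n$ instances into $pn$ examples. It is natural to ask whether the pairs really make ranking more expensive than classification.

Suehiro, Hatano and Takimoto [21] studied this question for the 1-norm Ranking SVM, which is a linear program (LP). They restricted its dual variables to the product form $d_{ij}=d_i^+d_j^-$, leaving only $p+n$ variables. The restriction loses nothing for the hard margin. For the soft margin it gives a different, non-convex problem with a weaker guarantee. They left open how to solve the soft margin problem itself efficiently.

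For dense samples with $m\ge N$, there are three standard approaches.

- Methods that compute subgradients by sorting [1], [16] take $\tilde O(mN)$ time per iteration. Their iteration bounds are polynomial in $1/\varepsilon$.
- General cutting plane methods [14], with the same subgradients, depend on $\log(1/\varepsilon)$ and take $\tilde O(mN^2+N^3)$ time.
- Interior point methods for tall LPs [5], [7] solve the classification SVM in $\tilde O(mN+N^{2.5})$ time. Applied to the pairs, they take $\tilde O(pnN+N^{2.5})$ time.

In this paper we solve the Ranking SVM in $\tilde O(mN+\sqrt m\,N^\omega)$ operations for $m\ge N$, with polylogarithmic dependence on $1/\varepsilon$. With $\omega<2.38$, this improves on the cutting plane bound for all $m\ge N$. For $m\ge N^{2.76}$ it improves on that bound by a factor of $N$ and matches the cost of reading the sample, up to logarithmic factors. To our knowledge, no earlier high-accuracy algorithm is nearly linear when both classes are large. We count operations on real numbers and do not analyze bit complexity. We also do not exploit sparsity of the instances.

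The proof has two parts. The first shows that the product form can be made to converge to the true optimum. Any dual solution can be rearranged so that its residual problem splits into complete bipartite blocks of total size $\tilde O(m)$. On each block, a sum of $O(\log m)$ product-form matrices captures half of the possible improvement. Thus $O(\log(1/\varepsilon))$ small LPs suffice.

These LPs have $\tilde O(m)$ variables and may have about as many equality constraints, so solvers for tall LPs do not apply. However, only $N$ of the constraints are dense, and the others form a narrow band. The second part solves such LPs in nearly linear time. Solvers for small treewidth would spend $N^2$ [11] or $N^{(\omega+1)/2}$ [12] operations per variable, whereas we spend $N$.

Several ingredients come from earlier work. Refinement by approximate residual problems is familiar from network flows and $\ell_p$ regression [2]. Our rearrangement is a fractional form of Ryser's greedy construction [20], and our blocks use the LP description of a sum of largest entries [19]. The solver combines the hyperbolic cosine potential of [4], [9], the sampled primal step with feasibility correction of [6], and the tree of implicit representations and sketches of [11]. Liu et al. [17] extend tall solvers to separable blocks of constant size, which does not cover our band. For all-pairs regression, Diao et al. [10] avoid forming the pairs, with polynomial dependence on $1/\varepsilon$.

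Section 2 fixes notation, and Sect. 3 states the main theorem. Section 4 reformulates the residual problem, and Sect. 5 iterates the reformulation. Section 6 gives the LP solver, and Sect. 7 concludes. The Appendix treats the 2-norm Ranking SVM and rank regression.

## 2. Preliminaries

Let $\mathcal P_N$ be the probability simplex in $\mathbb R^N$. We write $(a)_+=\max(a,0)$ and $\mathrm{clip}(a)=\min(1,(a)_+)$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|e\|_{H^{-1}}^2=e^\top H^{-1}e$. The *marginals* of a matrix are its row sums and column sums.

Let $\omega\in(2,3]$ be any constant such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. Inversion and Cholesky factorization of positive definite matrices then have the same cost. Arithmetic, comparisons, elementary functions, and draws of uniform, Gaussian and Poisson variables have unit cost. The notation $\tilde O$ hides factors polylogarithmic in the dimensions, the inverse accuracy, and the other parameters named in a statement.

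We use two known facts. The first is the matrix Bernstein inequality [22], applied to Poisson variables as limits of binomial ones.

**Fact A.** *Let $k_i$ be independent Poisson variables with means $\mu_i$. Let $X_i$ be matrices of a common size at most $M\times M$, with $\|X_i\|\le\beta$. Suppose that $\sum_i\mu_iX_iX_i^\top$ and $\sum_i\mu_iX_i^\top X_i$ have norm at most $V$. Then, with probability at least $1-2Me^{-L}$,*
$$\Big\|\sum_i(k_i-\mu_i)X_i\Big\|=O\big(\sqrt{VL}+\beta L\big).$$

**Fact B** (fast subspace embeddings [23]). *Given $U\in\mathbb R^{M\times N}$, one can compute in $\tilde O(MN+N^\omega)$ operations a matrix $\tilde H$ such that $0.9\,U^\top U\preceq\tilde H\preceq1.1\,U^\top U$ with probability at least $1-\eta$.*

## 3. 1-Norm Ranking SVM

Let $x_1^+,\dots,x_p^+,x_1^-,\dots,x_n^-\in[-1,1]^N$ and $\nu\in(0,1]$. The problem posed in [21] is the following.

**OP 1: Soft Margin 1-norm Ranking SVM**
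$$\gamma^*=\max_{w\in\mathcal P_N,\ \rho}\ \ \rho-\frac1{\nu pn}\sum_{i,j}\big(\rho-w\cdot(x_i^+-x_j^-)/2\big)_+ .$$

We solve a more general problem. We are given disjoint nonempty index sets $I_1,J_1,I_2,J_2,\dots$ of total size $m$. We are also given $c\in\mathbb R^N$ and vectors $u_i,v_j\in\mathbb R^N$ for $i\in\bigcup_q I_q$ and $j\in\bigcup_q J_q$. We call $I_q\times J_q$ a *group*, and let $E$ be the union of the groups.

**OP 2: Ranking Program**
$$f^*=\max_{w\in\mathcal P_N}f(w),\qquad f(w)=c\cdot w-\sum_{(i,j)\in E}\big((u_i+v_j)\cdot w\big)_+ .$$

We scale the data so that $\|c\|_\infty+\sum_{(i,j)\in E}(\|u_i\|_\infty+\|v_j\|_\infty)\le1$. For $Y\in[0,1]^E$ define
$$G(Y)=c-\sum_{(i,j)\in E}Y_{ij}(u_i+v_j),\qquad \gamma(Y)=\max_kG_k(Y).$$
Then $\|G(Y)\|_\infty\le1$, and $G(Y)$ depends only on the marginals of $Y$. Since $f(w)=\min_Yw\cdot G(Y)$, every $Y$ gives an upper bound $\gamma(Y)\ge f^*$.

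**Theorem 1.** *For a ranking program scaled as above and $\varepsilon\in(0,1/2)$, there is a randomized algorithm that uses*
$$\tilde O\big(mN+\sqrt{m+N}\,N^\omega\big)\ \le\ \tilde O\big(mN+N^{2\omega-1}\big)\tag{1}$$
*operations. With probability at least $1-\varepsilon$, it returns $w\in\mathcal P_N$ and the marginals of some $Y\in[0,1]^E$ such that $\gamma(Y)-f(w)\le\varepsilon$.*

The proof occupies Sects. 4–6. We first apply the theorem to OP 1.

**Corollary 2.** *Within the bound* (1), *with logarithmic factors in $1/\nu$, one can find with probability at least $1-\varepsilon$ a solution $(w,\rho)$ of* OP 1 *with value at least $\gamma^*-\varepsilon$. For this $w$, at least a $1-\nu$ fraction of the pairs satisfy $w\cdot(x_i^+-x_j^-)/2\ge\gamma^*-\varepsilon$.*

*Proof.* All pair margins lie in $[-1,1]$, so we may restrict $\rho$ to $[-1,1]$. The linear map
$$(w',w'')\mapsto\big(w'+w'',\ \mathbf 1\cdot w'-\mathbf 1\cdot w''\big)$$
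takes $\mathcal P_{2N}$ onto $\mathcal P_N\times[-1,1]$. Hence OP 1, multiplied by $\nu/3$, is a scaled ranking program with one group. Apply Theorem 1 with accuracy $\nu\varepsilon/3$.

Let $F\le\rho$ be the value of $(w,\rho)$, and let $a$ be the fraction of pairs with margin below $F$. If $F=\rho$, then $a=0$. Otherwise $F\le\rho-(a/\nu)(\rho-F)$, which gives $a\le\nu$. □

For comparison, the fraction guaranteed in [21] for the product form, at its own margin, is $(1-\sqrt\nu)^2$.

## 4. Reformulation of the Residual Problem

### 4.1 A Short Description of a Dual Solution

A *run* is an interval of columns on which one row of a matrix is constant.

**Lemma 3.** *Suppose we are given the marginals of a matrix in $[0,1]^{p\times n}$. In $\tilde O(p+n)$ operations we can find an ordering of the columns and a matrix in $[0,1]^{p\times n}$ with the same marginals, whose rows consist of at most $3p+n$ runs in total.*

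*Proof.* Let $r_i$ be the row sums, and sort the column sums so that $C_1\ge\dots\ge C_n$. Among the matrices with these marginals, take $Y$ minimizing $\sum_j(C'_j)^2$, where $C'_j=C_j-Y_{1j}$.

Suppose that $Y_{1j}<1$, $Y_{1k}>0$ and $C'_j>C'_k$. Then $Y_{ij}>Y_{ik}$ for some $i>1$. Add a small amount to $Y_{1j}$ and $Y_{ik}$, and subtract it from $Y_{1k}$ and $Y_{ij}$. This keeps the marginals and decreases the objective, a contradiction.

Hence there is a level $\lambda$ with $C'_j\le\lambda$ whenever $Y_{1j}<1$, and $C'_k\ge\lambda$ whenever $Y_{1k}>0$. Equivalently,
$$Y_{1j}=\mathrm{clip}(C_j-\lambda).$$
By monotonicity, the equation $\sum_j\mathrm{clip}(C_j-\lambda)=r_1$ determines this row. We output it and continue with the remaining rows and the sums $C'$.

The map $C\mapsto C-\mathrm{clip}(C-\lambda)$ is nondecreasing, so $C'$ is still sorted. If the $C_j$ take $k$ distinct values in $(\lambda,\lambda+1)$, the row has at most $k+2$ runs. All of these values become $\lambda$, so the number of distinct column sums drops by at least $k-1$. The total number of runs is therefore at most $3p+n$.

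For the running time, keep the $C_j$ in a balanced tree supporting interval additions and interval sums. The function $\sum_j\mathrm{clip}(C_j-\lambda)$ can then be evaluated in polylogarithmic time. It is piecewise linear, with breakpoints in the sorted lists $(C_j)$ and $(C_j-1)$. Binary search finds $\lambda$ and the end of each run, and each run costs one interval addition. □

Fix a small $\eta>0$. Given the marginals of a dual solution, apply Lemma 3 to every group, and replace each entry $Y_{ij}$ by $(1-\eta)Y_{ij}+\eta/2$. This keeps the runs, puts all entries in $[\eta/2,1-\eta/2]$, and increases $\gamma$ by at most $2\eta$. In the rest of this section, $Y$ is the resulting matrix.

Build a balanced binary tree on the ordered columns of each group, and split every run into $O(\log m)$ tree intervals. For a tree interval $J$, let $I$ be the set of rows that have $J$ as one of their pieces. The nonempty rectangles $I\times J$ partition $E$, and $\sum(|I|+|J|)=O(m\log m)$. On such a rectangle, $Y_{ij}$ has a value $Y_{iJ}$ that does not depend on $j$.

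Each rectangle gives two *blocks*. The positive block has row capacities $\kappa_i=1-Y_{iJ}$, and the negative block has row capacities $\kappa_i=Y_{iJ}$. They record how far the entries of $Y$ can increase and decrease.

### 4.2 Product Forms on a Block

For a block $(I,J,\kappa)$, let $\mathcal L=\{2^k: k\ge-1,\ 2^k<|J|\}$. We introduce nonnegative variables $a_{il},a'_i,b_{jl},b'_{jl}$ with the constraints
$$\begin{aligned}
\textstyle\sum_{l}a_{il}+a'_i&=\kappa_i, && i\in I,\\
b_{jl}+b'_{jl}&=\textstyle\sum_{i}a_{il}, && j\in J,\ l\in\mathcal L,\\
\textstyle\sum_{j}b_{jl}&=l\textstyle\sum_ia_{il}, && l\in\mathcal L.
\end{aligned}\tag{2}$$
Put $t_l=\sum_ia_{il}$. A solution of (2) represents the sum of product forms
$$\Delta_{ij}=\sum_{l:\,t_l>0}a_{il}b_{jl}/t_l .$$
Since $b_{jl}\le t_l$, we have $0\le\Delta_{ij}\le\kappa_i$. The row sums of $\Delta$ are $\sum_l l\,a_{il}$ and its column sums are $\sum_lb_{jl}$. In particular, its marginals are linear in the variables.

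**Lemma 4.** *For any real numbers $\alpha_i,\beta_j$, some solution of* (2) *satisfies*
$$\sum_{i,j}\Delta_{ij}(\alpha_i+\beta_j)\ \ge\ \frac12\sum_{i,j}\kappa_i(\alpha_i+\beta_j)_+ .$$

*Proof.* Number $J$ so that $\beta_1\ge\beta_2\ge\cdots$. The function $T(l)=\sum_j\beta_j\,\mathrm{clip}(l-j+1)$ is concave on $[0,|J|]$, and $T(0)=0$.

Let $n_i$ be the number of $j$ with $\alpha_i+\beta_j>0$. If $n_i\ge1$, choose $l_i\in\mathcal L$ with $n_i/2\le l_i<n_i$, and set $a_{il_i}=\kappa_i$. Set all other $a_{il}$ to zero, and let $b_{jl}=t_l\,\mathrm{clip}(l-j+1)$. With the resulting slacks $a',b'$, this solves (2).

A row with $n_i=0$ contributes zero to both sides. By concavity, any other row contributes
$$\kappa_i\big(l_i\alpha_i+T(l_i)\big)\ge\frac{l_i}{n_i}\,\kappa_i\big(n_i\alpha_i+T(n_i)\big)\ge\frac{\kappa_i}2\sum_j(\alpha_i+\beta_j)_+ .\qquad\square$$

Let $\varphi$ denote a solution of (2) for all blocks. Let $Y^\varphi$ be obtained from $Y$ by adding the matrices $\Delta$ of the positive blocks and subtracting those of the negative blocks. Then $Y^\varphi\in[0,1]^E$, and $G(Y^\varphi)$ is affine in $\varphi$.

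Define $\tilde f(w)=\min_\varphi w\cdot G(Y^\varphi)$, and write $e_{ij}=(u_i+v_j)\cdot w$. We have
$$w\cdot G(Y)-f(w)=\sum_{(i,j)\in E}\big[(1-Y_{ij})(e_{ij})_++Y_{ij}(-e_{ij})_+\big].$$
Lemma 4, applied to every block, shows that $w\cdot G(Y)-\tilde f(w)$ is at least half of this quantity. Therefore
$$f(w)\ \ge\ 2\tilde f(w)-\gamma(Y)\qquad\text{for all }w\in\mathcal P_N.\tag{3}$$

The reformulated problem minimizes $\gamma(Y^\varphi)$. In standard form it reads as follows.

**OP 3: Residual LP**
$$\min_{\varphi,\sigma,\tau\ge0}\ -\tau\qquad\text{sub.to}\quad G(Y^\varphi)+\sigma+\tau\mathbf 1=2\cdot\mathbf 1,\quad\text{and (2) for every block.}$$

## 5. An Iterative Method for the Ranking Program

We solve OP 3 as an instance of the following problem, where $x\in\mathbb R^M$ and $B\in\mathbb R^{M\times N}$.

**OP 4: LP with Few Dense Constraints**
$$\min_{x\ge0}\ c\cdot x\qquad\text{sub.to}\quad B^\top x=r_B,\quad Z^\top x=r_Z .$$

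The *span* of a column of $Z$ is the smallest interval of indices containing its support. We say that $Z$ has *width* $h$ if every index lies in at most $h$ spans.

**Theorem 5.** *Suppose that $[B\ Z]$ has full column rank and that $Z$, given in sparse form, has width $h$. Suppose that the entries of $B$, of $c$, and of all feasible points are at most $R\ge2$ in absolute value, and that a feasible point $x^0\ge\mathbf 1/R$ is given. For $\eta\in(0,1/2)$, an algorithm using $h^{O(1)}\tilde O(MN+\sqrt M\,N^\omega)$ operations returns, with probability at least $1-\eta$, vectors $x\ge0$, $y_B$ and $y_Z$ such that*
$$Z^\top x=r_Z,\quad\|B^\top x-r_B\|_\infty\le\eta,\quad s:=c-By_B-Zy_Z\ge0,\quad x\cdot s\le\eta .$$
*The hidden factors are polylogarithmic in $MR/\eta$.*

We prove this in Sect. 6. Here we use it to finish the main proof.

**Lemma 6.** *Within the bound* (1), *with logarithmic factors in $1/\eta$, we can find with probability at least $1-\eta$ a solution $\varphi$ of* (2) *and a vector $w\in\mathcal P_N$ such that $\tilde f(w)\ge\gamma(Y^\varphi)-3\eta$.*

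*Proof.* OP 3 has $M=O(m\log^2m+N)$ variables. Let $B$ represent its $N$ constraints involving $G$, and let $Z$ represent (2). We check the hypotheses of Theorem 5.

*Width.* For every $j\in J$ except the first, replace the second constraint of (2) by the equivalent constraint
$$b_{jl}+b'_{jl}=b_{j-1,l}+b'_{j-1,l}.$$
List the variables block by block. Within a block, list the variables $a,a'$ row by row, and then the variables $b,b'$ column by column. Put $\sigma,\tau$ last. Each index lies in at most $1+4|\mathcal L|=O(\log m)$ spans.

*Rank.* Consider a vanishing linear combination of the left sides of the constraints, with all variables moved to the left. The variables $\sigma$ force the coefficients of the dense constraints to vanish. The variables $a'$ do the same for the first family in (2). The variables $b'$ do so for the second family, in which they occur triangularly. The variables $b$ then do so for the third.

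*Starting point.* Take $a_{il}=\eta/(4m)$ and $b_{jl}=t_l\,l/|J|$, with the resulting slacks. The positive and negative blocks cancel, so $Y^\varphi=Y$. Take $\tau=1/2$ and $\sigma=\frac32\mathbf 1-G(Y)$. Since $\kappa_i\ge\eta/2$, $|\mathcal L|\le m$ and $1/2\le l\le|J|-1/2$, all entries are at least $1/R$ for $R=8m^2/\eta$. Entries of feasible points are at most $\max(m,3)$, and entries of $B$ are at most 1 in absolute value.

Let $x=(\varphi,\sigma,\tau)$, $y_B$, $y_Z$ be the output of Theorem 5, and put $\tilde w=-y_B$. The approximate dense constraints give $\gamma(Y^\varphi)\le2-\tau+\eta$. The entries of $s\ge0$ belonging to $\sigma$ and $\tau$ give $\tilde w\ge0$ and $W:=\mathbf 1\cdot\tilde w\ge1$.

Let $\varphi'$ be any solution of (2), and put $x'=(\varphi',0,0)$. Then $s\cdot(x'-x)\ge-\eta$ and $Z^\top(x'-x)=0$. Expanding the first relation gives
$$\tilde w\cdot G(Y^{\varphi'})\ \ge\ 2W-\tau-\eta W-\eta .$$
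Hence $w=\tilde w/W$ satisfies $\tilde f(w)\ge2-\tau-2\eta\ge\gamma(Y^\varphi)-3\eta$. □

The algorithm sets $\eta=\varepsilon^2/100$ and starts from $Y_0=0$. Only marginals are kept between rounds. For $r=0,1,\dots,\lceil\log_2(4/\varepsilon)\rceil$, it does the following.

1. Construct $Y$ and its blocks from the marginals of $Y_r$, as in Sect. 4.1.
2. Obtain $\varphi$ and $w$ from Lemma 6.
3. Set $Y_{r+1}=Y^\varphi$ and $w_{r+1}=w$.

It returns the last pair.

*Proof of Theorem 1.* All rounds succeed with probability at least $1-\varepsilon$, and their total cost is (1). By (3), Lemma 6 and $\gamma(Y)\le\gamma(Y_r)+2\eta$,
$$f(w_{r+1})\ \ge\ 2\gamma(Y_{r+1})-\gamma(Y_r)-8\eta.\tag{4}$$
Let $\delta_r=\gamma(Y_r)-f^*\ge0$. Since $f(w_{r+1})\le f^*$, (4) gives $\delta_{r+1}\le\delta_r/2+4\eta$. As $\delta_0\le2$, it follows that $\delta_r\le2^{1-r}+8\eta$. Using (4) once more,
$$\gamma(Y_{r+1})-f(w_{r+1})\le\delta_r-\delta_{r+1}+8\eta\le2^{1-r}+16\eta .$$
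In the last round this is at most $\varepsilon$. □

## 6. Solving an LP with Few Dense Constraints

This section proves Theorem 5. It uses only the notation of Sect. 2 and OP 4, and $\tilde O$ also hides powers of $h$.

The method follows the central path for $\tilde O(\sqrt M)$ iterations. The band constraints hold exactly throughout. The dense constraints are enforced by sampling, so that an iteration touches only $\tilde O(\sqrt M+N)$ rows.

### 6.1 Maintaining the Projection

Let $D$ be a positive diagonal matrix, and let $\Pi$ be the orthogonal projection onto $\ker(Z^\top D)$. Let $F\in\mathbb R^{M\times k}$ have first column $F^{(1)}$. For $v\in\mathbb R^k$, let $z(v)$ minimize $\|Fv-DZz\|$, so that
$$\Pi Fv=Fv-DZz(v).$$

**Lemma 7.** *After $\tilde O(Mk)$ preprocessing, each of the following takes $\tilde O(k)$ operations.*

(a) *Replace one entry $D_i$ and the row $F_i$.*

(b) *Return one row of $\Pi F$, or the vector $F^\top\Pi F^{(1)}$.*

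(c) *Given $v$, add $D\Pi Fv$ to one stored vector, or add $z(v)$ to another. Return one entry of either stored vector.*

*The following takes $\tilde O(k(1+a\|\Pi Fv\|^2))$ operations with high probability.*

(d) *Given $v$ and $a>0$, draw independent Poisson counts with means $a(\Pi Fv)_i^2$, and list the nonzero ones.*

*For any $T$ requests, chosen adaptively from earlier outputs, the outputs are within total variation distance $\eta/4$ of exact ones. The hidden factors are polylogarithmic in $MT/\eta$.*

*Proof.* Build a balanced binary tree of intervals on $\{1,\dots,M\}$, of depth at most $d=O(\log(2M))$. For a node $P$, let $O_P$ be the columns of $Z$ whose support meets both $P$ and its complement. Let $C_P$ be the columns supported in $P$ but in no child of $P$. Then $|O_P|\le2h$ and $|C_P|\le h$. For a child $P'$ of $P$ we have $O_{P'}\subseteq O_P\cup C_P$.

Fix $v$ and $z_{O_P}$, and minimize $\sum_{i\in P}(Fv-DZz)_i^2$ over the coordinates of $z$ whose columns are supported in $P$. The minimizer is unique by the rank assumption. It is linear in $(z_{O_P},v)$, and so are the residuals $\mathrm{res}_i=(Fv-DZz)_i$ for $i\in P$. At $P$ we store three objects:

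- The linear map $K_P$ that gives the optimal $z_{C_P}$ from $(z_{O_P},v)$.
- The matrix of the minimum as a quadratic form in $(z_{O_P},v)$, keeping only the first row of its $v\times v$ block.
- The linear map $S_P(z_{O_P},v)=\sum_{i\in P}\mathrm{res}_i\,\phi_i$. Here the $\phi_i\sim\mathcal N(0,I_r/r)$ are drawn once, and $r=O(d^2\log(MT/\eta))$.

Each object has $\tilde O(k)$ entries. To compute them from the children, add the two quadratic forms and eliminate $z_{C_P}$ by a Schur complement. Then substitute $K_P$ into the sum of the children's maps $S$. This takes $\tilde O(k)$ operations and never uses an omitted entry. A leaf is computed in the same way from its own row.

For (a), recompute the nodes on one path. For (b), compose the maps $K_P$ down one path, or read the stored first row at the root.

For (c), treat the two stored vectors separately. Keep the sum $v^\Sigma$ of the given vectors $v$ explicitly. Represent the sum $z^\Sigma$ of the vectors $z(v)$, and the sum $X$ of the vectors $D\Pi Fv$, by
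$$z^\Sigma_{C_P}=K_P(z^\Sigma_{O_P},v^\Sigma)+o_P,\qquad X_i=D_i(F_iv^\Sigma-D_iZ_iz^\Sigma)+o_i,$$
with stored offsets $o$. An addition changes only $v^\Sigma$, and an entry is evaluated along one path. When (a) changes a path, first evaluate the entries on it. Afterwards, reset their offsets so that these entries keep their values. All other entries then keep their values too.

For (d), put $E_P=\|S_P(z(v)_{O_P},v)\|^2$. Call the request *accurate* if, at every node, $E_P$ is within a factor $1\pm\frac1{10d}$ of $\sum_{i\in P}(\Pi Fv)_i^2$. Draw a Poisson number of walks from the root, with mean $2aE_{\rm root}$. Each walk chooses a child $P$ with probability proportional to $E_P$, and records the probability $\pi_i$ of the leaf $i$ that it reaches.

For an accurate request, $\pi_i\ge0.8\,(\Pi Fv)_i^2/\|\Pi Fv\|^2$. We can therefore accept the walk with probability $(\Pi Fv)_i^2/(2E_{\rm root}\pi_i)\le1$. By Poisson thinning, the accepted counts have exactly the required law, whatever the $\phi_i$ are.

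The real process can thus be coupled with one that uses an exact sampler, until the first inaccurate request. The requests of the exact process are independent of the $\phi_i$. By the chi-square tail bound and a union bound over nodes and requests, all of them are accurate with probability at least $1-\eta/4$. □

### 6.2 The Algorithm

Let $\theta$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ below do not depend on $\theta$. With $C$ sufficiently large in terms of $\theta$, set
$$L=C\log(MR/\eta),\quad\lambda=L/\theta,\quad\alpha=\theta/\lambda,\quad\Lambda=L/\theta^2,\quad K=\max(\sqrt M,N).$$

We maintain a parameter $t>0$, a vector $x$ with $Z^\top x=r_Z$, and dual variables $y_B,y_Z$ with slack $s$. Put $\delta_i=x_is_i/t-1$. To *refresh* an index $i$ means to store the current values of $x_i,s_i,\delta_i$ as $\bar x_i,\bar s_i,\bar\delta_i$. Define
$$D_i=\sqrt{\bar x_i/\bar s_i},\quad\bar\sigma_i=\sinh(\lambda\bar\delta_i),\quad U=\Pi DB,\quad H=U^\top U,\quad e=\frac{B^\top x-r_B}{\sqrt t}.$$
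The matrix $H$ is positive definite. We keep only an approximation $\tilde H$ of it. One iteration consists of five steps.

1. Let $g=-\alpha\bar\sigma/\|\bar\sigma\|$, with $g=0$ if $\bar\sigma=0$. Let $v=\tilde H^{-1}(U^\top g+e)$ and $q=Uv$.
2. Draw independent Poisson counts $k_i$ with means
$$\mu_i=\Lambda\Big(\frac K{\alpha^2}\big(g_i^2+(\Pi g)_i^2+q_i^2\big)+\frac1{\sqrt M}\Big),$$
and let $\hat q_i=k_iq_i/\mu_i$.
3. Add $\sqrt t\,D\Pi(g-\hat q)$ to $x$, and add $\sqrt t\,D^{-1}(g-\Pi g+q)$ to $s$. Then multiply $t$ by $1\pm\theta\alpha/\sqrt M$.
4. Refresh every $i$ with $k_i>0$.
5. With the new $U$, draw independent Poisson counts $k'_i$ with means $\mu'_i=\Lambda U_i\tilde H^{-1}U_i^\top$. Replace $\tilde H$ by $\sum_{i:k_i'>0}k'_iU_i^\top U_i/\mu'_i$.

In the first phase we use the cost vector $c^0_i=1/x^0_i$ in place of $c$. We start from $x=x^0$, $y_B=0$, $y_Z=0$ and $t=1$, with all indices refreshed. Thus $\delta=0$ and $e=0$. We obtain $\tilde H$ from Fact B, with failure probability $\eta/8$. We increase $t$ until $t\ge8R^2/(\theta\alpha)$.

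We then *switch* to the true cost: we add $c-c^0$ to $s$, refresh all indices, and repeat Step 5. In the second phase we decrease $t$ until $t\le\eta/(2M)$. There are $T=\tilde O(\sqrt M)$ iterations in all.

### 6.3 Analysis

**Lemma 8.** *Assume exact sampling and a successful initial $\tilde H$. With probability at least $1-\eta/2$, we have $x,s>0$ and the following before every iteration and at the end:*

(A) $|\delta_i|\le\theta$ *for all $i$.*

(B) $|x_i/\bar x_i-1|$, $|s_i/\bar s_i-1|$ *and* $|\delta_i-\bar\delta_i|$ *are at most $\alpha$ for all $i$.*

(C) $\|e\|_{H^{-1}}\le\alpha$.

(D) $0.9H\preceq\tilde H\preceq1.1H$.

*Proof.* The conditions hold initially. We stop the process at their first violation, so each iteration considered below starts with all of them in force. We will exclude $O(MT^2)$ events, each of probability $O(Me^{-L})$. Their total probability is at most $\eta/2$ when $C$ is large.

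*Size of a step.* By (C) and (D), $\|q\|\le3\alpha$. Put
$$\xi=\Pi g-q,\qquad\zeta=g-\xi,\qquad\chi=\Pi(q-\hat q).$$
Since $\Pi q=q$, the increments of $x$ and $s$ are $\sqrt t\,D(\xi+\chi)$ and $\sqrt t\,D^{-1}\zeta$. The vectors $\xi,\zeta$ are determined before Step 2 and have norm at most $4\alpha$.

The definition of $\mu_i$ and the AM–GM inequality give
$$\max\big(|g_i|,|(\Pi g)_i|,|q_i|\big)\le\frac{\alpha\mu_i}{2\Lambda},\qquad\frac{q_i^2}{\mu_i}\le\frac{\alpha^2}{\Lambda K}.\tag{5}$$
We have $\chi_i=-\sum_j\Pi_{ij}(q_j/\mu_j)(k_j-\mu_j)$ and $\sum_j\Pi_{ij}^2\le1$. A Poisson variable $k$ with mean $\mu$ satisfies $\log\mathbb E\exp(u(k-\mu))\le\mu u^2$ for $|u|\le1$. Hence, conditionally on the past,
$$\mathbb E\exp(u\chi_i)\le\exp\Big(\frac{u^2\alpha^2}{\Lambda\sqrt M}\Big)\qquad\text{for }|u|\le2\Lambda/\alpha.\tag{6}$$

Consider at most $\sqrt M$ consecutive iterations, starting at parameter $\bar t$. In each of them, apply (6) with $u=\pm\sqrt{t/\bar t}\,L/(\theta\alpha)$. The exponents sum to at most $4L$. Markov's inequality shows that, except with probability $2e^{-L}$,
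$$\Big|\sum\sqrt{t/\bar t}\ \chi_i\Big|\le5\theta\alpha.\tag{7}$$
We assume (7) for all indices and all such stretches.

By (A) and (B), the numbers $a_i=s_iD_i/\sqrt t$ and $b_i=x_i/(D_i\sqrt t)$ are $1+O(\theta)$. One iteration therefore changes each $x_i$, $s_i$ and $D_i$ by a factor $1+O(\alpha)$. In particular, positivity is kept. Since
$$v^\top Hv=\min_z\|D(Bv-Zz)\|^2,$$
the quadratic form $H$ also changes by a factor $1+O(\alpha)$.

*Condition* (A). Let $\Phi(\delta)=\sum_i\cosh(\lambda\delta_i)$, $\sigma_i=\sinh(\lambda\delta_i)$ and $S=\|\sigma\|$. Using primes for new values,
$$1+\delta'_i=\frac t{t'}\Big(1+\delta_i+a_i\xi_i+b_i\zeta_i+\xi_i\zeta_i+(a_i+\zeta_i)\chi_i\Big).$$
Recall that $\xi+\zeta=g$ and $t/t'=1+O(\theta\alpha/\sqrt M)$. It follows that
$$\delta'_i=\delta_i+g_i+\epsilon_i+\beta_i\chi_i,$$
where $\epsilon,\beta$ are determined before Step 2, $\|\epsilon\|=O(\theta\alpha)$, and $|\beta_i|\le2$.

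By (B), $\|\sigma-\bar\sigma\|=O(\theta)(S+\sqrt M)$. Therefore
$$\lambda\,g\cdot\sigma\le-\theta S+2\theta\|\sigma-\bar\sigma\|\le-\theta S+O(\theta^2)(S+\sqrt M).$$
For $|u|\le1$ we have $\cosh(z+u)\le\cosh z+u\sinh z+u^2\cosh z$. Also $\lambda\|g+\epsilon\|=O(\theta)$ and $\cosh(\lambda\delta_i)\le S+1$. Combining these with $\Phi(\delta)\le M+\sqrt M\,S$ gives
$$\begin{aligned}\Phi(\delta+g+\epsilon)&\le\Phi(\delta)-\theta S+O(\theta^2)(S+\sqrt M)\\&\le\Big(1-\frac\theta{2\sqrt M}\Big)\Phi(\delta)+\theta\sqrt M .\end{aligned}$$
By (6) with $u=\pm\lambda\beta_i$, the noise multiplies the expectation by at most $\exp(4\theta^2/(\Lambda\sqrt M))$. Thus
$$\mathbb E\,\Phi(\delta')\le\Big(1-\frac\theta{4\sqrt M}\Big)\Phi(\delta)+2\theta\sqrt M .$$

Initially $\Phi=M$, and we show below that the switch at most doubles $\Phi$. So the expectation of $\Phi$, restricted to the event of no earlier violation, never exceeds $16M$. Except with probability $32Me^{-L}$, we have $\Phi\le e^L/2$. This implies (A).

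*Condition* (B). Fix $i$ and a starting iteration. The product of $\exp(\sum\mu_i)$ and the indicator that all the counts $k_i$ so far vanish is a martingale. Hence the probability that the counts vanish while $\sum\mu_i$ exceeds $L$ is at most $e^{-L}$.

We may therefore assume that $\sum\mu_i\le L$ over the iterations since the last refresh of $i$. There are then at most $\theta^2\sqrt M$ such iterations, and (5) gives $\sum(|\xi_i|+|\zeta_i|)=O(\theta^2\alpha)$ over them. During this time $D_i$ is constant. Together with (7), this shows that $x_i$, $s_i$ and $t$ have changed by factors $1+O(\theta\alpha)$. Condition (B) follows.

*Condition* (C). Since $B^\top D\Pi=U^\top$,
$$\sqrt{t'/t}\ e'=(I-H\tilde H^{-1})(e+U^\top g)+U^\top(q-\hat q).$$
By (C) and (D), the first term has $H^{-1}$-norm at most $2\alpha/9$.

For the second term, apply Fact A to $X_i=H^{-1/2}U_i^\top q_i/\mu_i$. The numbers $\ell_i=U_iH^{-1}U_i^\top$ are at most 1 and sum to $N\le K$. By (5), we may take $\beta=\alpha/(2\Lambda)$ and $V=\alpha^2/\Lambda$ in Fact A. The second term thus has norm $O(\theta\alpha)$. Allowing for the changes of $H$ and $t$, we obtain (C), even with $\alpha/2$ in place of $\alpha$.

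*Condition* (D). In Step 5 the old $\tilde H$ is within a factor 2 of the new $H$. With $\ell_i$ now computed from the new $U$ and $H$, we have $\Lambda\ell_i/2\le\mu'_i\le2\Lambda\ell_i$. Apply Fact A to $X_i=H^{-1/2}U_i^\top U_iH^{-1/2}/\mu'_i$ for the nonzero rows, with $\beta=V=2/\Lambda$. The new $\tilde H$ has relative error $O(\theta)\le0.1$.

*The switch.* The point $x-\sqrt t\,DUH^{-1}e$ satisfies all equality constraints. By (A)–(C), its entries are within a factor $1+O(\alpha)$ of those of $x$. It is therefore feasible, and so $x_i\le2R$ at all times.

At the switch, $s_i\ge t/(4R)$ and $|c_i-c_i^0|\le2R$. Each $s_i$ thus changes by a factor within $1\pm\theta\alpha$, and $\Phi$ at most doubles. Refreshing restores (B) and changes $H$ by a factor $1+O(\alpha)$. Condition (C) survives because it held with $\alpha/2$, and (D) follows as above. □

*Proof of Theorem 5.* Use Lemma 7 with $F=[\bar\sigma\ \ DB\ \ \hat q]$, so that $k=N+2$. The vectors $g,q,x,s$ are not written out during an iteration.

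In Step 1, operation (b) gives $U^\top g$. In Step 2, we add four independent Poisson samples. Those for $\Pi g$ and $q$ come from (d), the one for $g$ comes from a tree of partial sums of $\bar\sigma_i^2$, and the last is uniform. Since $\sum_i\mu_i=O(\Lambda K)$, only $\tilde O(K)$ indices are drawn.

For these indices, (b) gives $U_i$, $q_i$ and $\mu_i$. This yields $U^\top\hat q$, and hence the new $e$. We load $\hat q$ by (a), update $x$ by (c), and clear $\hat q$ again.

To update $s$, choose $v'$ with $Fv'=g-DBv$. Then
$$D^{-1}(g-\Pi g+q)=Bv+Zz(v').$$
So it suffices to subtract $\sqrt t\,v$ from $y_B$ and, by (c), $\sqrt t\,z(v')$ from $y_Z$. Any one $x_i$ or $s_i$ can be evaluated in $\tilde O(N)$ operations. Steps 1–4 therefore cost $\tilde O(KN+N^\omega)$.

For Step 5, factor $\tilde H^{-1}=WW^\top$. Call (d) on the vector $UW^{(j)}$ for each column $W^{(j)}$, with $a=\Lambda$, and add the counts. This draws $\tilde O(N)$ rows. Their means $\mu'_i$ and the new $\tilde H$ take $\tilde O(N^\omega)$ operations.

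The $T$ iterations thus cost $\tilde O(MN+\sqrt M\,N^\omega)$. Initialization and the switch cost $\tilde O(MN+N^\omega)$.

It remains to remove the error in the dense constraints. At the end, write out $x$ and $U$. Keeping $D$ and $\tilde H$ fixed, repeat
$$x\leftarrow x-\sqrt t\,DU\tilde H^{-1}e,$$
recomputing $e$ each time. A repetition costs $O(MN)$, preserves $Z^\top x$, and reduces $\|e\|_{H^{-1}}$ by a factor of at least 9. The total relative change of each $x_i$ is $O(\alpha)$. Hence $x>0$ and $x\cdot s\le2Mt\le\eta$. Moreover,
$$|(B^\top x-r_B)_j|\le\sqrt{tH_{jj}}\,\|e\|_{H^{-1}},\qquad tH_{jj}\le t\sum_iD_i^2B_{ij}^2=O(MR^4).$$
So $O(L)$ repetitions bring the error below $\eta$.

We abort if the operation budget is exceeded. By Poisson tail bounds, a budget of the stated order adds at most $\eta/8$ to the failure probability. Together with Fact B and Lemmas 7 and 8, the total failure probability is at most $\eta$. □

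## 7. Conclusion and Future Work

We have shown that, for sufficiently tall dense samples, the Ranking SVM can be solved to high accuracy with a nearly linear number of arithmetic operations. In this regime, the $pn$ pairs cost only polylogarithmic factors over classification. The product form of [21] is lossy when used once, but a sum of product forms applied to residual problems converges geometrically to the optimum.

It remains open whether the additive term can be reduced to the $N^{2.5}$ known for classification, and whether $mN$ can be replaced by the number of nonzero entries. We have not studied finite precision or practical performance.

## References

[1] A. Airola, T. Pahikkala, and T. Salakoski, "Training linear ranking SVMs in linearithmic time using red-black trees," arXiv:1005.0928, 2010.

[2] D. Adil, R. Kyng, R. Peng, and S. Sachdeva, "Iterative refinement for $\ell_p$-norm regression," Proc. SODA, 2019.

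[3] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," Math. Oper. Res., vol.26, 2001.

[4] J. van den Brand, "A deterministic linear program solver in current matrix multiplication time," Proc. SODA, 2020.

[5] J. van den Brand, Y.T. Lee, Y.P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang, "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances," Proc. STOC, 2021.

[6] J. van den Brand, Y.T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang, "Bipartite matching in nearly-linear time on moderately dense graphs," Proc. FOCS, 2020.

[7] J. van den Brand, Y.T. Lee, A. Sidford, and Z. Song, "Solving tall dense linear programs in nearly linear time," Proc. STOC, 2020.

[8] O. Chapelle and S.S. Keerthi, "Efficient algorithms for ranking with SVMs," Inf. Retr., vol.13, 2010.

[9] M.B. Cohen, Y.T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time," Proc. STOC, 2019.

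[10] H. Diao, R. Jayaram, Z. Song, W. Sun, and D.P. Woodruff, "Optimal sketching for Kronecker product regression and low rank approximation," Proc. NeurIPS, 2019.

[11] S. Dong, Y.T. Lee, and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path," Proc. STOC, 2021.

[12] Y. Gu and Z. Song, "A faster small treewidth SDP solver," arXiv:2211.06033, 2022.

[13] L.A. Jaeckel, "Estimating regression coefficients by minimizing the dispersion of the residuals," Ann. Math. Statist., vol.43, 1972.

[14] H. Jiang, Y.T. Lee, Z. Song, and S.C. Wong, "An improved cutting plane method for convex optimization, convex-concave games, and its applications," Proc. STOC, 2020.

[15] T. Joachims, "Optimizing search engines using clickthrough data," Proc. KDD, 2002.

[16] T. Joachims, "Training linear SVMs in linear time," Proc. KDD, 2006.

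[17] Y.P. Liu, R. Peng, C. Tang, A. Weng, and J. Yang, "Adaptive matrix sparsification and applications to empirical risk minimization," preprint, 2025.

[18] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," Neural Networks, vol.94, 2017.

[19] W. Ogryczak and A. Tamir, "Minimizing the sum of the $k$ largest functions in linear time," Inf. Process. Lett., vol.85, 2003.

[20] H.J. Ryser, "Combinatorial properties of matrices of zeros and ones," Canad. J. Math., vol.9, 1957.

[21] D. Suehiro, K. Hatano, and E. Takimoto, "Efficient reformulation of 1-norm Ranking SVM," IEICE Trans. Inf. & Syst., 2018, DOI: 10.1587/transinf.2017EDP7233.

[22] J.A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., vol.12, 2012.

[23] D.P. Woodruff, "Sketching as a tool for numerical linear algebra," Found. Trends Theor. Comput. Sci., vol.10, 2014.

## Appendix: The 2-Norm Ranking SVM and Rank Regression

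Let $x_1,\dots,x_m\in[-1,1]^N$ have labels $y_i\in[-1,1]$, and let the instances be partitioned into queries. Write $i\succ j$ if $i$ and $j$ belong to the same query and $y_i>y_j$. The standard Ranking SVM [15], with parameter $C>0$, is the following problem. It uses the hinge loss itself, whereas the Newton method of [8] uses its square.

**OP 5: 2-norm Ranking SVM**
$$\min_{w\in\mathbb R^N}\ \frac12\|w\|^2+C\sum_{i\succ j}\big(1-w\cdot(x_i-x_j)\big)_+ .$$

Wilcoxon rank regression [13], over a box of radius $R$, is the following problem.

**OP 6: Rank Regression**
$$\min_{w\in[-R,R]^N}\ \sum_{i<j}\big|(y_i-w\cdot x_i)-(y_j-w\cdot x_j)\big| .$$

**Corollary 9.** OP 5 *and* OP 6 *can be solved to additive error $\varepsilon$, with probability at least $1-\varepsilon$, within the bound* (1). *The hidden factors are also polylogarithmic in $2+C$ and $2+R$, respectively.*

*Proof.* We first extend Theorem 1 to affine terms and the domain $[0,1]^N$. This cube lies in $\{w\ge0:\mathbf 1\cdot w\le N\}$, which is a linear image of $\mathcal P_{N+1}$. On a simplex, affine functions are linear.

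Subtract $A\sum_k(w_k-1)_+$ from the objective, where $A$ bounds its Lipschitz constant for the 1-norm. Each new term is a group with one pair. Clipping a point to the cube does not decrease the penalized objective, so a nearly optimal point gives one in the cube. Scaling the data affects only the logarithmic factors.

For OP 6, put $r_i=y_i-w\cdot x_i$. The objective is $\sum_{i,j}(r_i-r_j)_+$, which is one group of size $2m$.

For OP 5, split the distinct labels of each query into an upper and a lower half, and recurse. This partitions the pairs $i\succ j$ into groups of total size $O(m\log m)$.

Comparison with $w=0$ shows that the optimum has $\|w\|_\infty\le b:=1+m\sqrt{2C}$. Write $w_k=b(2t-1)$ with $t\in[0,1]$, so that $w_k^2/2=b^2/2-2b^2t(1-t)$. It remains to express $t(1-t)$ by hinge terms. We use the folding idea of [3], [18].

Let $\psi(t)=\min(2t,2-2t)$, and let $V_r(t)=\sum_{j=1}^r4^{-j}\psi^{j}(t)$, where $\psi^j$ is the $j$th iterate. The identity
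$$4t(1-t)=\psi(t)+\psi(t)\big(1-\psi(t)\big)$$
gives $0\le t(1-t)-V_r(t)\le4^{-r}$. Also, $V_r$ is 1-Lipschitz. We claim that
$$V_r(t_0)=\max_{t_1,\dots,t_r\in[0,1]}\ \sum_{j=1}^r4^{-j}\big[t_j-2(t_j-2t_{j-1})_+-2(t_j-2+2t_{j-1})_+\big].$$

By induction, the terms with $j\ge2$ have maximum $V_{r-1}(t_1)/4$. The function $t_1+V_{r-1}(t_1)$ is nondecreasing and 2-Lipschitz. The penalty in the first bracket vanishes for $t_1\le\psi(t_0)$, and is at least $2(t_1-\psi(t_0))$ beyond that point. So the maximum is attained at $t_1=\psi(t_0)$, which proves the claim.

Take $r=O(\log(Nb/\varepsilon))$ and use this formula for every coordinate. Up to error $\varepsilon/2$, OP 5 becomes a ranking program on a cube, with dimension $N(r+1)$ and size $O(m\log m+Nr)$. Theorem 1 completes the proof. □
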